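# Optimal Distribution-Free Sample-Based Testing of k-Modality with One-Sided and Two-Sided Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A real sequence of length $n$ is $k$-modal if it changes direction at most $k$ times. We consider testing this property from labeled samples whose indices come from an unknown distribution, which also defines the distance. Ron and Rosin (RANDOM 2020) proved that $O(\sqrt{kn}\log k/\epsilon)$ samples suffice, and that one-sided error testers need $\Omega(\sqrt{kn}/\epsilon)$ samples. We show that $O(\sqrt{(k+1)n}/\epsilon)$ samples suffice with one-sided error. With two-sided error we go below their lower bound, to
$$O\left(\frac{\sqrt{(k+1)n}}{\epsilon\log (k+2)}\right)$$
samples, and we prove a matching lower bound for $\epsilon<1/4$, $k\le n/4-1$ and $n$ larger than an absolute constant. In this range, both sample complexities are thus determined up to constant factors.

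**Keywords and phrases** Property testing, distribution-free testing, sample-based testing, $k$-modality, Chebyshev polynomials

## 1 Introduction

Monotonicity is one of the basic properties in property testing, and a natural relaxation of it allows a bounded number of changes of direction. Let $k\ge0$ and $n\ge k+2$. A real sequence $\sigma=\sigma_1,\dots,\sigma_n$ is *$k$-modal* if there are indices $1=a_0<a_1<\dots<a_{k+1}=n$ such that $\sigma$ is monotone, in either direction, on each interval $[a_i,a_{i+1}]$.

We work in the distribution-free sample-based model. The tester sees pairs $(i,\sigma_i)$, with the indices drawn independently from an unknown distribution $p$ on $[n]=\{1,\dots,n\}$. It must distinguish $k$-modal sequences from sequences that are *$\epsilon$-far*, meaning that they differ from every $k$-modal sequence on a set of $p$-weight greater than $\epsilon$. It has *one-sided error* if it never rejects a $k$-modal sequence.

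Ron and Rosin [15] studied this problem for one-sided error. Their main theorem is an upper bound of $O(\sqrt{kn}\log k/\epsilon)$, and they prove a lower bound of $\Omega(\sqrt{kn}/\epsilon)$. (In informal statements we follow them in writing $\sqrt{kn}$ and $\log k$ for $\sqrt{(k+1)n}$ and $\log(k+2)$.) To our knowledge, their upper bound is the best previously known for either type of error. Their lower bound says that a smaller sample may itself be $k$-modal, and it does not apply to testers that can reject without seeing a violation. This leaves two questions.

> How many samples are needed in order to see a violation of $k$-modality? Can a tester reach the right decision before any violation appears?

### 1.1 Our results

Our first theorem removes the logarithmic factor from the upper bound of [15].

**Theorem 1.1.** *For all $k\ge0$, $n\ge k+2$ and $\epsilon\in(0,1)$, there is a distribution-free sample-based tester for $k$-modality with one-sided error that uses $O\big(\sqrt{(k+1)n}/\epsilon\big)$ samples.*

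By [15, Theorem 1.2], this is optimal for one-sided error when $\epsilon<1/4$ and $k\le n/4-1$. Two-sided error saves a second logarithmic factor.

**Theorem 1.2.** *For all $k\ge0$, $n\ge k+2$ and $\epsilon\in(0,1)$, there is a distribution-free sample-based tester for $k$-modality with two-sided error that uses*
$$O\left(\frac{\sqrt{(k+1)n}}{\epsilon\log(k+2)}\right)$$
*samples.*

This is optimal in all three parameters.

**Theorem 1.3.** *There is an absolute constant $n_0$ such that for all $n\ge n_0$, $0\le k\le n/4-1$ and $0<\epsilon<1/4$, every distribution-free sample-based tester for $k$-modality, even with two-sided error, uses*
$$\Omega\left(\frac{\sqrt{(k+1)n}}{\epsilon\log(k+2)}\right)$$
*samples.*

In the range of Theorem 1.3, the cost of one-sided error is therefore a factor of $\Theta(\log(k+2))$. All hidden constants are absolute, and we have not optimized them.

### 1.2 Techniques

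**The lower bound.** As in [15], we take an increasing sequence, cut it into blocks of length two, and reverse some of the blocks. We give the blocks random weights. In the far instances almost all blocks are reversed and light. In the $k$-modal instances only a few heavier blocks are reversed. The orientation of a block is essentially hidden unless both of its indices are sampled, so it suffices to match the moments of orders $2,\dots,\Theta(\log k)$ of the weights of the reversed blocks. The method of moment matching comes from lower bounds for support size [14, 17, 19].

**The upper bound for one-sided error.** Ron and Rosin find $\Theta(k)$ intervals that are each far from monotone, and look for a violation in every one of them. The union bound over the intervals costs a factor of $\log k$.

We use a different structure. Let $\delta_j$ be the least weight that must be deleted to leave $j+1$ alternately rising and falling pieces. We show that there are $j$ sets, each of weight at least $(\delta_{j-2}-\delta_j)/2$, such that *every* choice of one index from each set gives an alternating subsequence. Summing the differences $\delta_{j-2}-\delta_j$ shows that a far sequence has, for some $\ell\ge1$, a chain of $k+2\ell$ such sets, each of weight $\Omega(\epsilon/\sqrt{\ell n})$. If $\ell=O(k)$, the sample misses fewer than $\ell$ of these sets. Otherwise it hits enough neighboring pairs of them.

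**The upper bound for two-sided error.** Let $F(t)$ be the expected number of changes of direction in a sample of expected size $t$. Using samples of size at most $s$, we extrapolate $F$ to $t\approx s\log k$. This is analogous to predicting the number of unseen species [11, 13]. However, the number of changes of direction is not a sum of contributions of individual indices, since whether an index is a peak depends on the rest of the sample.

We prove that its expectation nevertheless has the form of a species count. Up to an additive constant,
$$F(t)=\int\Pr[\mathrm{Poi}(tm)\ge5]\,d\rho(m)$$
for a *nonnegative* measure $\rho$. The tester counts changes of direction in $O(\log k)$ prefixes of its sample and takes a fixed linear combination of the counts. The coefficients come from a power of the Fejér kernel, a classical device in approximation theory [8]. Since the kernel and $\rho$ are both nonnegative, the combination never overestimates in expectation. The chain above shows that its expectation is well above $k$ for far sequences, unless the sample is already likely to contain a violation.

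### 1.3 Related results

Distribution-free sample-based testing of monotonicity was considered by Goldreich and Ron [10], and for constant $k$ the one-sided bounds of [15] are already tight. Ron and Rosin [16] later proved that one-sided testing of freeness from a fixed subsequence of length $k$ has sample complexity $\Theta(k/\epsilon)$. This handles $k$-modality of binary sequences, where there is no dependence on $n$.

The binary case is closely related to unions of intervals [12, 1] and to $k$-monotonicity [7, 3]. Blais, Ferreira Pinto Jr. and Harms [4] proved a two-sided distribution-free lower bound of $\Omega(k/\log k)$ for unions of $k$ intervals, by a reduction from support size.

Logarithmic savings through Chebyshev polynomials were obtained for estimating support size by Wu and Yang [19], and for testing it by Ferreira Pinto Jr. and Harms [9]. Optimal bounds for the testing problem appear in [2, 18]. The outline of our two-sided tester, a linear statistic with controlled bias and variance, follows this line of work. Testing whether the sampling *distribution* itself has a given shape, as in [6], is a different problem.

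### 1.4 Organization

Sections 2 and 3 contain notation and simple observations. Theorem 1.1 is proved in Section 4, and Theorem 1.2 in Section 5. Appendix A lists standard facts, Appendix B contains a routine proof, and Appendix C proves Theorem 1.3.

## 2 Preliminaries: sequences, distances and sampling

For $Q\subseteq[n]$, let $\sigma_{|Q}$ be the subsequence of $\sigma$ indexed by $Q$, and let $p(Q)=\sum_{i\in Q}p(i)$ be the *weight* of $Q$. We write $-\sigma$ for the sequence of negated values, and set $K=k+1$ throughout.

**Definition 2.1.** A *distribution-free sample-based tester* for $k$-modality receives $n,k,\epsilon$ and independent pairs $(i,\sigma_i)$ with $i\sim p$. For every $\sigma$ and $p$, it accepts with probability at least $2/3$ if $\sigma$ is $k$-modal, and rejects with probability at least $2/3$ if $\sigma$ is $\epsilon$-far from $k$-modal with respect to $p$.

Our testers draw their samples at the arrival times of a Poisson process of rate one, which they generate themselves.

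**Definition 2.2.** $Q_t$ is the set of indices drawn up to time $t$.

The sets $Q_t$ increase with $t$. Each $i\in[n]$ belongs to $Q_t$ independently, with probability $1-e^{-tp(i)}$.

## 3 Definitions and observations for k-modality

The *sign list* of a sequence $w$ consists of the signs of its nonzero consecutive differences, in order. Let $\mathrm{sc}(w)$ be the number of sign changes in this list. Thus $\sigma$ is $k$-modal if and only if $\mathrm{sc}(\sigma)\le k$. Inserting a symbol cannot decrease $\mathrm{sc}$, because when a nonzero difference is split in two, one of the parts keeps its sign.

It is convenient to fix the first and last directions.

**Definition 3.1.** A sequence is a *$j$-zigzag* if it is a concatenation of $j+1$ possibly empty pieces $w^0,\dots,w^j$, where $w^i$ is non-decreasing for even $i$ and non-increasing for odd $i$. Let $\tau(w)$ be the least $j\ge0$ with $j\equiv k\pmod 2$ such that $w$ is a $j$-zigzag. Let $\kappa=k\bmod 2$, which is the value of $\tau$ on the empty sequence.

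The following observation is proved in Appendix B.

**Observation 3.2.**

1. *A sequence is a $j$-zigzag if and only if its sign list consists of $j+1$ possibly empty groups of equal signs, in the order $+,-,+,\dots$. In particular, $\tau(w)\ge \mathrm{sc}(w)$, repeating a symbol does not change $\tau$, and $\sigma$ is $k$-modal if and only if $\min\{\tau(\sigma),\tau(-\sigma)\}\le k$.*
2. *Inserting a symbol increases $\tau$ by $0$ or $2$.*
3. *Suppose that the symbols of $w$ lie in $(0,1)$. Form $\bar w$ by prepending a strictly increasing sequence of at least two negative numbers, and appending $(-1)^k$ times a strictly increasing sequence of at least two numbers in $[1,\infty)$. Then $\tau(w)=\mathrm{sc}(\bar w)$.*

**Definition 3.3.** Given $\sigma$ and $p$, let
$$\delta_j=\min\{p(D):\sigma_{|[n]\setminus D}\text{ is a $j$-zigzag}\},\qquad X_t=\tau(\sigma_{|Q_t}),\qquad F(t)=\mathbb E[X_t].$$
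A *basic test with time $s$* sees the samples up to time $s$. It accepts with probability at least $9/10$ if $\tau(\sigma)\le k$, and rejects with probability at least $9/10$ if $\delta_k>\epsilon$.

By Observation 3.2(2), $X_t$ is non-decreasing in $t$ and is at most $\tau(\sigma)$.

**Observation 3.4.** *A basic test with time $s$ gives a tester for $k$-modality that uses at most $20s$ samples. If the basic test always accepts when $\tau(\sigma)\le k$, then the tester has one-sided error.*

*Proof.* Accept if there are more than $20s$ arrivals by time $s$, which happens with probability at most $1/20$. Otherwise run the basic test on both $\sigma$ and $-\sigma$, and accept if either run accepts. The guarantees for $k$-modal sequences follow from Observation 3.2(1).

Now let $\sigma$ be $\epsilon$-far. Take a set $D\ne[n]$ attaining $\delta_k$. Overwrite each symbol indexed by $D$ with the closest retained symbol to its left, or with the first retained symbol if there is none. The result is $\sigma_{|[n]\setminus D}$ with repetitions, so it is $k$-modal. Hence $\delta_k>\epsilon$. The same holds for $-\sigma$, so the tester rejects with probability at least $1-2/10-1/20>2/3$. ∎

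## 4 The upper bound for one-sided error

### 4.1 Structural claims

**Definition 4.1.** A *chain of length $j$* is a list of nonempty sets $C_1,\dots,C_j\subseteq[n]$ such that for all $i<j$, $x\in C_i$ and $y\in C_{i+1}$, we have $x<y$, and
$$\sigma_x>\sigma_y\ \text{ if $i$ is odd},\qquad \sigma_x<\sigma_y\ \text{ if $i$ is even}.$$
The *weight* of the chain is $\min_i p(C_i)$.

We obtain chains by cutting off the peaks and valleys of an optimal zigzag.

**Claim 4.2.** *Let $j\ge2$ and suppose that $\gamma=\delta_{j-2}-\delta_j>0$. Then there is a chain of length $j$ and weight at least $\gamma/2$.*

*Proof.* Delete a set of weight $\delta_j$ so as to leave a $j$-zigzag, and let $A_0,\dots,A_j$ be the index sets of its pieces. Any further deletion that leaves a $(j-2)$-zigzag has weight at least $\gamma$.

For $i\in[j]$, let $V_i=A_{i-1}\cup A_i$. Deleting two consecutive pieces leaves a $(j-2)$-zigzag, so $p(V_i)\ge\gamma$. For odd $i$, let $u_i$ be the largest value of $\sigma$ on $V_i$ for which
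$$C_i=\{x\in V_i:\sigma_x\ge u_i\}$$
has weight at least $\gamma/2$. For even $i$, let $u_i$ be the smallest value of $\sigma$ on $V_i$ for which
$$C_i=\{x\in V_i:\sigma_x\le u_i\}$$
has weight at least $\gamma/2$. In both cases, the choice of $u_i$ implies that $D_i=\{x\in C_i:\sigma_x\ne u_i\}$ has weight less than $\gamma/2$.

We check the chain condition for odd $i<j$. The even case is obtained by reversing all comparisons of values.

Suppose that $u_i\le u_{i+1}$, and delete $D_i\cup D_{i+1}$. Then:

- what remains of $A_{i-1}$ is non-decreasing, with values at most $u_i$;
- what remains of $A_i$ has values at most $u_i$ and at least $u_{i+1}$, so it is either empty or constant with value $u_i=u_{i+1}$;
- what remains of $A_{i+1}$ is non-decreasing, with values at least $u_{i+1}$.

These three pieces merge into one non-decreasing piece. We have reached a $(j-2)$-zigzag by deleting weight less than $\gamma$, a contradiction.

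Hence $u_i>u_{i+1}$, and so $\sigma_x>\sigma_y$ for all $x\in C_i$ and $y\in C_{i+1}$. If both $x$ and $y$ lie in $A_i$, then $x<y$ because $\sigma$ is non-increasing on $A_i$. Otherwise $x$ lies in an earlier piece than $y$, and again $x<y$. ∎

**Claim 4.3.** *If $\delta_k>\epsilon$, then for some $\ell\in[n]$ there is a chain of length $k+2\ell$ and weight at least $\epsilon/(4\sqrt{\ell n})$.*

*Proof.* Pieces of length one show that $\delta_{k+2n}=0$. Therefore
$$\sum_{\ell=1}^n(\delta_{k+2\ell-2}-\delta_{k+2\ell})=\delta_k>\epsilon\ge\sum_{\ell=1}^n\frac{\epsilon}{2\sqrt{\ell n}} .$$
Some term on the left exceeds the corresponding term on the right. Apply Claim 4.2 to that term. ∎

### 4.2 Probabilistic claims – sampling from a chain

In this subsection, fix a chain of length $j=k+2\ell$, with $\ell\ge1$, and let $\beta$ be its weight. Its sets are disjoint, so $Q_t$ hits them independently, each with probability at least $1-e^{-t\beta}$. The first claim will be used for short chains and the second for long ones.

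**Claim 4.4.** *If $je^{-t\beta}\le\ell/20$, then $\Pr[X_t\le k]\le1/20$ and $F(t)\ge k+\ell$.*

*Proof.* Let $M$ be the number of sets that $Q_t$ misses, so that $\mathbb E[M]\le\ell/20$. Choose one index from each set, taking it from $Q_t$ when possible. The resulting subsequence has the sign list $-,+,-,\dots$ of length $j-1$. By Observation 3.2(1) it is not a $(j-2)$-zigzag, so its value of $\tau$ is at least $j$.

Removing the $M$ unsampled indices and applying Observation 3.2(2) gives $X_t\ge k+2\ell-2M$. Take expectations for the second assertion, and apply Markov's inequality to $M$ for the first. ∎

**Claim 4.5.** *If $\ell\ge200K$ and $t\beta\ge\sqrt{200K/\ell}$, then $\Pr[X_t\le k]\le1/20$ and $F(t)\ge3K$.*

*Proof.* Let $h=\lceil\ell/(8K)\rceil$. Since $4K(2h+1)\le\ell+12K\le j$, we can form $4K$ disjoint groups, each of $2h+1$ consecutive sets of the chain. Call a group *good* if $Q_t$ hits both sets of some pair $(C_i,C_{i+1})$ in the group with $i$ odd, and both sets of some such pair with $i$ even.

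Since $1-e^{-x}\ge x/2$ on $[0,1]$, both sets of a given pair are hit with probability at least $50K/\ell$. A group contains $h$ disjoint pairs of each parity. It therefore fails to be good with probability at most
$$2e^{-50Kh/\ell}\le2e^{-6.25}<1/100.$$

The groups lie in disjoint intervals of $[n]$. In the interval of a good group the sampled subsequence is not monotone, so it has a sign change there. Thus $X_t\ge4K-Y$, where $Y$ is the number of groups that are not good. Both assertions follow from $\mathbb E[Y]\le K/25$ and Markov's inequality. ∎

### 4.3 Wrapping things up

From now on, let
$$t_0=\frac{400\sqrt{Kn}}{\epsilon}.$$
The second assertion of the next lemma is needed only in Section 5.

**Lemma 4.6.** *If $\delta_k>\epsilon$, then there is $\theta\in(0,1]$ such that*
$$\Pr[X_{\theta t_0}\le k]\le\frac1{20}\qquad\text{and}\qquad F(\theta t_0)\ge k+\theta^4K.$$

*Proof.* Take $\ell$ and the chain from Claim 4.3. Its weight $\beta$ satisfies $t_0\beta\ge100\sqrt{K/\ell}$. Set $\theta=\min\{1,(\ell/K)^{1/4}\}$.

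If $\ell\ge200K$, then $\theta=1$ and Claim 4.5 gives both assertions.

Otherwise $j=k+2\ell\le401K$ and $\theta^4\ge\ell/(200K)$. Hence $(\theta t_0\beta)^4\ge5\cdot10^5K/\ell$. Using $e^{-x}\le24/x^4$, we get
$$je^{-\theta t_0\beta}\le\frac{401\cdot24}{5\cdot10^5}\,\ell\le\frac{\ell}{20}.$$
Claim 4.4 now gives both assertions, because $\ell\ge\theta^4K$. ∎

**Proof of Theorem 1.1.** Consider the test that rejects if and only if $X_{t_0}>k$. It never rejects when $\tau(\sigma)\le k$. When $\delta_k>\epsilon$, it rejects with probability at least $19/20$, by Lemma 4.6 and the monotonicity of $X_t$. Apply Observation 3.4. ∎

## 5 The upper bound for two-sided error

Define
$$g(x)=\frac1{24}\int_0^x v^4e^{-v}\,dv=\Pr[\mathrm{Poi}(x)\ge5].$$

### 5.1 Structural claims – the expectation and the variance

**Claim 5.1.** *For every $\sigma$ and $p$ there is a nonnegative measure $\rho$ on $(0,\infty)$, of total mass at most $\tau(\sigma)-\kappa$, such that for all $t>0$,*
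$$F(t)=\kappa+\int g(tm)\,d\rho(m).$$
*Moreover, $tF'(t)\le5F(t)$.*

*Proof.* Let $q_i=1-e^{-tp(i)}$ and $\Delta_i=\tau(\sigma_{|Q_t\cup\{i\}})-\tau(\sigma_{|Q_t\setminus\{i\}})$. The variable $\Delta_i$ is independent of whether $i\in Q_t$. By Fact A.1,
$$F'(t)=\sum_i p(i)(1-q_i)\,\mathbb E[\Delta_i]=\sum_i p(i)\,\mathbb E\big[\tau(\sigma_{|Q_t\cup\{i\}})-\tau(\sigma_{|Q_t})\big].\tag{1}$$

We evaluate the last expression in a continuous model. After an increasing change of values, assume that all $\sigma_i$ lie in $(0,1)$. Split $[0,1)$ into consecutive intervals of lengths $p(1),\dots,p(n)$. Define $f:\mathbb R\to\mathbb R$ to equal $\sigma_i$ on the $i$th interval, and set
$$f(x)=x\quad(x<0),\qquad f(x)=(-1)^kx\quad(x\ge1).$$

Let $\Pi$ be a Poisson process of rate $t$ on $\mathbb R$. The set of intervals that it hits is distributed as $Q_t$. By Observation 3.2(1) and (3), $X_t$ is the value of $\mathrm{sc}$ on the values of $f$ along $\Pi$, in any sufficiently large window. So (1) says that $F'(t)$ is the expected increase of $\mathrm{sc}$ when an independent uniform point $y\in[0,1)$ is added to $\Pi$.

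Let $x_2<y<x_3$ be the neighbors of $y$ in $\Pi$. Let $x_1$ be the last point of $\Pi$ before $x_2$ with $f(x_1)\ne f(x_2)$. Let $x_4$ be the first point of $\Pi$ after $x_3$ with $f(x_4)\ne f(x_3)$. All four exist almost surely.

Adding $y$ splits the difference $f(x_3)-f(x_2)$ in two. The nearest nonzero differences on its two sides are $f(x_2)-f(x_1)$ and $f(x_4)-f(x_3)$. Hence the increase is exactly
$$G=\mathrm{sc}\big(f(x_1),f(x_2),f(y),f(x_3),f(x_4)\big)-\mathrm{sc}\big(f(x_1),f(x_2),f(x_3),f(x_4)\big)\ \ge\ 0 .$$

Let $\Omega$ be the set of tuples $x_1<x_2<y<x_3<x_4$ with $y\in[0,1)$, $f(x_1)\ne f(x_2)$ and $f(x_3)\ne f(x_4)$. Writing $|\cdot|$ for Lebesgue measure, define on $\Omega$
$$m_-=|\{z\in(x_1,x_2):f(z)\ne f(x_2)\}|,\qquad m_+=|\{z\in(x_3,x_4):f(z)\ne f(x_3)\}|,$$
and $m=m_-+(x_3-x_2)+m_+>0$.

Given $y$, the point $x_2$ has density $te^{-t(y-x_2)}$. Given also $x_2$, the process to its left is still Poisson of rate $t$, so $x_1$ has density $te^{-tm_-}$ on $\{z<x_2:f(z)\ne f(x_2)\}$. The same reasoning applies independently to the right of $y$. The tuple therefore has density $t^4e^{-tm}$ on $\Omega$, and
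$$F'(t)=\int_\Omega G\,t^4e^{-tm}\,d\omega,\tag{2}$$
where $d\omega$ is Lebesgue measure. None of $\Omega$, $G$ and $m$ depends on $t$.

Since $F(0)=\kappa$ and $G\ge0$, integrating (2) gives
$$F(t)=\kappa+\int_\Omega 24\,G\,m^{-5}g(tm)\,d\omega .$$
Let $\rho$ be the image of the measure $24Gm^{-5}d\omega$ under the map $m$. By monotone convergence, its total mass is $\lim_{t\to\infty}F(t)-\kappa\le\tau(\sigma)-\kappa$.

Finally, $t^5e^{-tm}\le5\int_0^tv^4e^{-vm}dv$. Together with (2), this gives $tF'(t)\le5F(t)$. ∎

**Claim 5.2.** *For all $t>0$, $\mathrm{Var}[X_t]\le10F(t)$.*

*Proof.* We have $\Delta_i\in\{0,2\}$ and $q_i\le tp(i)$. By Fact A.1, Equation (1) and Claim 5.1,
$$\mathrm{Var}[X_t]\le\sum_i q_i(1-q_i)\,\mathbb E[\Delta_i^2]\le2tF'(t)\le10F(t).\qquad∎$$

### 5.2 Extrapolating beyond the sample

The next claim builds a function that rises at a constant scale out of functions that rise only at scale $d$ or more.

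**Claim 5.3.** *There is an absolute constant $B\ge2$ with the following property. For every integer $d\ge1$ there are reals $b_1,\dots,b_{9d}$ with $\sum_ib_i=1$ and $\sum_i|b_i|\le B^d$, such that*
$$\Phi(x)=\sum_{i=1}^{9d}b_i\,g(ix/d^2)$$
*satisfies, for all $x\ge0$ and $0<\eta\le1/B$,*
$$(1-B\eta^4)\,g(\eta x)\le\Phi(x)\le1.\tag{3}$$

*Proof.* Below, $c_1,\dots,c_5$ are positive absolute constants, and $B$ is chosen large enough in terms of them. Let $T_d$ be the Chebyshev polynomial of degree $d$, and let
$$H(z)=\frac{1-T_d(z)}{d^2(1-z)},\qquad\text{so that}\qquad H(\cos\varphi)=\left(\frac{\sin(d\varphi/2)}{d\sin(\varphi/2)}\right)^2 .$$
This is a polynomial of degree $d-1$ with $H(1)=1$. On $[-1,1)$ it satisfies
$$0\le H(z)\le\min\Big\{1,\ \frac{2}{d^2(1-z)}\Big\}.$$
By Fact A.2, $|H'|\le d^2$ on $[-1,1]$. Hence $H(z)\ge1/2$ when $0\le 1-z\le1/(2d^2)$.

Write $R(z)=zH(z)^9=\sum_{i=1}^{9d}R_iz^i$, and let $\psi(x)=x^4R(e^{-x/d^2})$ for $x>0$. The function $v^9e^{-v}/(1-e^{-v})^9$ is bounded on $(0,\infty)$. Using this at $v=x/d^2$, together with the bounds on $H$, gives
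$$0\le\psi(x)\le\min\{x^4,c_1x^{-5}\}\quad(x>0),\qquad \psi(x)\ge2^{-10}x^4\quad(0<x\le1/2).$$
Thus $I=\int_0^\infty\psi$ lies in $[c_2,c_3]$. Define $\Phi(x)=I^{-1}\int_0^x\psi$. Then
$$\Phi(x)\le1,\qquad 1-\Phi(x)\le c_4x^{-4},\qquad\Phi(x)\ge c_5\min\{x,1\}^5.\tag{4}$$

*The coefficients.* Integrating term by term shows that $\Phi$ has the stated form, with $b_i=24R_i(d^2/i)^5/I$. Letting $x\to\infty$ gives $\sum_ib_i=1$.

Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients of a polynomial. The $d$ coefficients of $d^2H$ are partial sums of the coefficients of $1-T_d$. By Fact A.2, $\|H\|_1\le(1+3^d)/d\le4^d$. Hence $\sum_i|b_i|\le24d^{10}4^{9d}/c_2\le B^d$.

*The lower bound in (3).* If $x\ge1/\eta$, then (4) gives $\Phi(x)\ge1-c_4\eta^4$, which suffices.

If $x<1/\eta$, we show that $\Phi(x)\ge g(\eta x)$. In this range $g(\eta x)\le(\eta x)^5/120\le1/120$. Let $x_*=\max\{1,(2c_4)^{1/4}\}$. For $x\ge x_*$, we have $\Phi(x)\ge1/2$. For $x<x_*$, we have $\Phi(x)\ge c_5(x/x_*)^5\ge(\eta x)^5$, provided that $B\ge x_*c_5^{-1/5}$. ∎

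### 5.3 Wrapping things up

**Proof of Theorem 1.2.** If $K$ is below an absolute constant, the result follows from Theorem 1.1. Assume therefore that $K$ is sufficiently large, and set
$$d=\left\lfloor\frac{\ln K}{8\ln B}\right\rfloor,\qquad t_1=Bt_0,\qquad s=\frac{9t_1}{d}=O\left(\frac{\sqrt{Kn}}{\epsilon\log K}\right).$$
By Observation 3.4, it suffices to give a basic test with time $s$.

> **The test.** Sample up to time $s$. With the coefficients of Claim 5.3, compute
> $$Z=\sum_{i=1}^{9d}b_i\,X_{it_1/d^2}.$$
> Reject if $X_s>k$ or $Z>k+K^{3/4}$. Otherwise accept.

All the times appearing in $Z$ are at most $s$. By Claim 5.1 and $\sum_ib_i=1$,
$$\mathbb E[Z]=\kappa+\int\Phi(t_1m)\,d\rho(m).\tag{5}$$

Suppose that $F(s)\le2K$. By Claim 5.2, each variable $X_{it_1/d^2}$ then has standard deviation at most $\sqrt{20K}$. By the triangle inequality, which requires no independence, $Z$ has standard deviation at most $B^d\sqrt{20K}\le\sqrt{20}\,K^{5/8}$. Chebyshev's inequality gives
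$$F(s)\le2K\quad\Longrightarrow\quad\Pr\big[\,|Z-\mathbb E[Z]|\ge K^{3/4}\big]\le20K^{-1/4}\le\frac1{10}.\tag{6}$$

*The case $\tau(\sigma)\le k$.* Here $X_s\le k$ always, so $F(s)\le2K$. Since $\Phi\le1$ and $\rho$ is nonnegative with mass at most $k-\kappa$, Equation (5) gives $\mathbb E[Z]\le k$. By (6), the test accepts with probability at least $9/10$.

*The case $\delta_k>\epsilon$.* Take $\theta$ from Lemma 4.6. There are three possibilities.

1. If $\theta t_0\le s$, then $X_s>k$ with probability at least $19/20$.

2. If $F(s)>2K$, then Claim 5.2 and Chebyshev's inequality give
$$\Pr[X_s\le k]\le\frac{10F(s)}{(F(s)/2)^2}\le\frac{20}{K}\le\frac1{10}.$$

3. Otherwise $F(s)\le2K$ and $\theta>s/t_0>1/d$. Apply (3) with $\eta=\theta/B$, for which $\eta t_1=\theta t_0$ and $B\eta^4\le\theta^4/8$. By (5), Claim 5.1 and Lemma 4.6,
$$\mathbb E[Z]\ge\Big(1-\frac{\theta^4}8\Big)F(\theta t_0)\ge\Big(1-\frac{\theta^4}8\Big)(k+\theta^4K)\ge k+\frac{\theta^4K}2\ge k+\frac{K}{2d^4}.$$
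Since $d=O(\log K)$ and $K$ is large, this is at least $k+2K^{3/4}$. By (6), $Z>k+K^{3/4}$ with probability at least $9/10$.

In each of them the test rejects with probability at least $9/10$. ∎

## A Basic facts

**Fact A.1.** *Let $Q\subseteq[n]$ contain each $i$ independently with probability $q_i$. Let $h$ be a real function on subsets of $[n]$, and let $\Delta_i=h(Q\cup\{i\})-h(Q\setminus\{i\})$. Then*
$$\frac{\partial}{\partial q_i}\mathbb E[h(Q)]=\mathbb E[\Delta_i],\qquad \mathrm{Var}[h(Q)]\le\sum_iq_i(1-q_i)\,\mathbb E[\Delta_i^2].$$

The identity holds because the expectation is affine in each $q_i$. The variance bound is the Efron–Stein inequality; see [5, Chapter 3].

**Fact A.2** (see [8]). *The Chebyshev polynomials are given by $T_0=1$, $T_1=z$ and $T_{d+1}=2zT_d-T_{d-1}$. They satisfy $T_d(\cos\varphi)=\cos(d\varphi)$, and the absolute values of the coefficients of $T_d$ sum to at most $3^d$. On $[1,\infty)$, $T_d$ is non-decreasing and $T_d(z)\le(z+\sqrt{z^2-1})^d$.*

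*If a polynomial $P$ of degree at most $d$ satisfies $|P|\le1$ on $[-1,1]$, then $|P'|\le d^2$ on $[-1,1]$ (Markov's inequality for polynomials).*

## B Proof of Observation 3.2

*Item 1.* Suppose that $w$ has pieces $w^0,\dots,w^j$. Give the label $i$ to each nonzero difference inside $w^i$. A nonzero difference leading from $w^i$ to a later piece gets the label $i$ or $i+1$: the even one if the difference is positive, and the odd one otherwise. The labels are non-decreasing along $w$, and a difference labeled $i$ has sign $(-1)^i$. So the sign list has the stated form.

Conversely, given such labels, extend them to the zero differences so that they stay non-decreasing. Put the first symbol in piece $0$, and each other symbol in the piece named by the difference preceding it. This exhibits $w$ as a $j$-zigzag.

*Item 2.* A subsequence of a $j$-zigzag is a $j$-zigzag, so an insertion cannot decrease $\tau$. Inserting a symbol $v$ into a piece $w^i=w'w''$ gives three valid pieces $w'$, $v$, $w''$. So $\tau$ grows by at most $2$, and its parity is fixed.

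*Item 3.* For $j\equiv k\pmod2$, the sequence $w$ is a $j$-zigzag if and only if $\bar w$ is, since the added symbols can join the first and last pieces. The sign list of $\bar w$ begins with $+$ and ends with the sign of $(-1)^k$. By Item 1, the least such $j$ is $\mathrm{sc}(\bar w)$. ∎

## C The lower bound

In this appendix we prove Theorem 1.3. Let $c>0$ be a sufficiently small absolute constant, and take $n_0$ sufficiently large in terms of $c$. Set
$$N=\Big\lfloor\frac{n-1}2\Big\rfloor,\quad L=\lceil\log_2(k+4)\rceil,\quad d=22L,\quad b=9^{22},\quad s=\frac{c\sqrt{Kn}}{\epsilon L},\quad r_*=\frac{8\epsilon s}N.$$
We show that $s/2$ samples do not suffice. Since $N\ge n/3$ and $K\le n/4$,
$$Lr_*\le12c<1,\qquad N(Lr_*)^2\le192c^2K.\tag{7}$$

**Claim C.1.** *There are $r_0,\dots,r_d\in[1/L,L]$ and reals $\nu_0,\dots,\nu_d$ with $\sum_i|\nu_i|\le b$, such that $\sum_i\nu_iP(r_i)=P(r_*)$ for every polynomial $P$ of degree at most $d$.*

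*Proof.* Let $\phi$ be the affine map with $\phi(1/L)=1$ and $\phi(L)=-1$. Define $r_0<\dots<r_d$ by $\phi(r_i)=\cos(i\pi/d)$, and let
$$\nu_i=\prod_{h\ne i}\frac{r_*-r_h}{r_i-r_h}.$$
The required identity is Lagrange interpolation. By (7), $r_*<r_0$, so $\nu_i$ has sign $(-1)^i=T_d(\phi(r_i))$. Apply the identity to $T_d\circ\phi$. By Fact A.2 and $L\ge2$,
$$\sum_i|\nu_i|=T_d(\phi(r_*))\le T_d\Big(\frac{L^2+1}{L^2-1}\Big)\le\Big(\frac{L+1}{L-1}\Big)^{22L}\le9^{22}.\qquad∎$$

A *type* is an element $a\in\{*,0,\dots,d\}$. Let $\alpha_*=1$, let $\alpha_i=-\nu_i(r_*/r_i)^2$ for $0\le i\le d$, and let $S=\sum_a|\alpha_a|\ge1$. For $q\ge2$, the signed moment
$$\mu_q=\sum_a\alpha_ar_a^q=r_*^2\Big(r_*^{q-2}-\sum_{i=0}^d\nu_ir_i^{q-2}\Big)$$
satisfies
$$\mu_q=0\quad(2\le q\le d),\qquad|\mu_q|\le(1+b)\,r_*^2L^q\quad(q>d).\tag{8}$$

**The construction.** We define two distributions, YES and NO, over pairs $(\sigma,p)$. For each $h\in[N]$, the *block* $\{2h-1,2h\}$ is generated independently as follows, where $U=200N$.

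- Choose a type $a$ with probability $|\alpha_a|/S$. Give both indices the *rate* $r_a$.
- Independently choose a uniform $u\in[U]$. The two values in the block are $h(U+1)+u$ and $h(U+1)+u+1$.
- In YES, put these values in descending order if and only if $\alpha_a<0$. In NO, do so if and only if $\alpha_a>0$.

The one or two indices after $2N$ get the value $(N+2)(U+1)$. Index $n$ has rate $s$, and the other one, if present, has rate $0$. Let $W\ge s$ be the sum of all rates, and let $p(i)$ be the rate of $i$ divided by $W$. Note that all values in a block are smaller than all values after it.

**Claim C.2.** *A YES instance is $k$-modal with probability at least $0.99$. A NO instance is $\epsilon$-far from $k$-modal with probability at least $0.99$.*

*Proof.* Let $Y$ be the number of blocks whose type is not $*$, and let $W'$ be their total rate. By (7) and $\epsilon<1/4$,
$$\mathbb E[Y]\le bN(Lr_*)^2\le192bc^2K,\qquad\mathbb E[W']\le2Nr_*\cdot bLr_*\le48bcs.$$
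For small $c$, Markov's inequality shows that with probability at least $0.99$, both $Y<K/10$ and $W'\le s/2$. Assume that this happens. Then $W\le s+16\epsilon s+s/2\le5.5s$.

In a YES instance, at most $Y$ consecutive differences are negative. So $\mathrm{sc}(\sigma)\le2Y<K$, and $\sigma$ is $k$-modal.

In a NO instance, all blocks of type $*$ descend. A sequence that agrees with $\sigma$ on $v$ entire descending blocks has at least $2v-2$ sign changes. If it is $k$-modal, then $v\le(K+1)/2$. Since $K\le n/4\le(N+1)/2$, it differs from $\sigma$ in at least
$$N-\frac K{10}-\frac{K+1}2\ge0.7N-0.8$$
blocks of type $*$. Its distance from $\sigma$ is therefore at least
$$\frac{(0.7N-0.8)\,r_*}{5.5s}=\frac{5.6-6.4/N}{5.5}\,\epsilon,$$
which exceeds $\epsilon$ when $N>64$. ∎

In the *Poisson experiment*, each pair $(i,\sigma_i)$ is revealed an independent Poisson number of times, with mean equal to the rate of $i$.

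**Claim C.3.** *The outcomes of the Poisson experiment under YES and NO are at total variation distance at most $0.01$.*

*Proof.* The outcomes of different blocks are independent, and the indices after $2N$ behave identically in the two cases. It suffices to bound the distance for one block and multiply by $N$.

Let $(x,y)$ be the numbers of times the two indices of the block are revealed. This pair has the same law under YES and NO. If $x=y=0$, nothing else is seen.

If exactly one of $x,y$ is positive, one value is seen. Given the type and the counts, it is uniform on $h(U+1)+[U]$ or on this set shifted by one. These outcomes contribute at most $1/U$ to the distance.

If $x,y\ge1$, the outcome amounts to $x$, $y$, the orientation, and the independent variable $u$. The probability of the counts $(x,y)$ with descending orientation under NO, minus that under YES, equals
$$\frac1S\sum_a\alpha_a\,\frac{e^{-2r_a}r_a^{x+y}}{x!\,y!}=\frac1S\sum_{z\ge0}\frac{(-2)^z\mu_{x+y+z}}{x!\,y!\,z!}.$$
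For the ascending orientation the difference is the negative of this. Only moments of order at least $2$ occur. By (8) and the multinomial theorem, these outcomes contribute at most
$$\sum_{q>d}\frac{4^q|\mu_q|}{q!}\le(1+b)r_*^2\sum_{q>d}\Big(\frac{4eL}q\Big)^q\le(1+b)r_*^2\,2^{-d},$$
where we used $d=22L\ge8eL$.

Now sum over the blocks. By (7) and $2^d\ge K$, the total distance is at most $1/200+192(1+b)c^2$, which is at most $0.01$ for small $c$. ∎

**Proof of Theorem 1.3.** Suppose that some tester uses at most $s/2$ samples. List the pairs revealed in the Poisson experiment in a uniformly random order. Given the instance and the length of the list, its entries are independent samples from $p$.

The length is Poisson with mean $W\ge s$, so by Chebyshev's inequality it is less than $s/2$ with probability at most $4/s$. Since $s=\Omega(\sqrt n)$, this probability is at most $0.01$ for $n\ge n_0$.

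Run the tester on the list, and reject if the list is too short. By Claim C.2, this procedure accepts with probability at least $2/3-0.02$ under YES, and with probability at most $1/3+0.02$ under NO. This contradicts Claim C.3. Hence every tester uses more than
$$\frac s2=\Omega\left(\frac{\sqrt{(k+1)n}}{\epsilon\log(k+2)}\right)$$
samples. ∎
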